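\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\qed}{\hfill$\square$}

\title{\bf Distributed Optimization over Directed Channels:\\
Which Networks Admit a Tame, Bounded, Globally Convergent Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of a fixed directed network minimize a sum of smooth strongly convex functions on $\R^m$, one function per node, and each arc carries a single real signal. We determine the networks on which an autonomous continuous-time scheme can do this exactly, from every initial state and with ultimately bounded states. The node laws may be nonlinear, of any finite order, and designed for the given graph. They must be continuous and tame (for instance analytic or semialgebraic), with unique solutions. Such a scheme exists if and only if, after some directed cycles are reversed, the network contains $m$ spanning in-trees and $m$ spanning out-trees that are arc-disjoint and have a common root. In that case a linear scheme converges exponentially on the original network. Deciding the condition is NP-complete already for $m=1$. Nevertheless, arc-connectivity $4m+O(\sqrt m)$ guarantees it for networks of every size, while $2m-1$ does not. The guarantee rests on the solution of the Kadison--Singer problem, and it establishes Thomassen's conjecture on in- and out-branchings up to the reversal of directed cycles.
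\end{abstract}

\section{Introduction}

\subsection{Motivation}
Shi, Proutiere and Johansson \cite{spj} asked what a network can optimize once its information flow and its computational capacity are prescribed. For a class of first-order autonomous laws, they showed that exact global convergence is impossible unless the local objectives share a minimizer. They closed with three questions: the limits of higher-order schemes, the best structure of the communication graph, and the amount of communication that global convergence requires.

Auxiliary states remove their obstruction when every link can carry several full vectors. The questions therefore become sharp when memory is free and each transmitted real signal is counted. Suppose that a directed graph of scalar channels is given. Is there any scheme, of any order, that solves $m$-dimensional problems on it?

The obvious design adds up each coordinate of the gradients along an in-tree and returns the decision along an out-tree. It leaves two things unclear. Feedback or nonlinear coding might succeed on networks that have no such trees. Moreover, whether any fixed level of connectivity forces such trees to exist is a long-standing conjecture in graph theory, already for $m=1$. We show that, for tame schemes, feedback adds exactly one ability to the obvious design: it can run a directed cycle backwards. We then show that, with this ability, connectivity proportional to $m$ is always enough.

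\subsection{Related Works}
Further impossibility results for schemes without auxiliary states appear in \cite{quli,svl}. Exact flows with integral action were developed in \cite{we,gc,kia} for undirected or weight-balanced graphs. Closest to our question is the trade-off described by Donato Ridgley, Freeman and Lynch \cite{drfl}: linear Laplacian-based methods that transmit one vector give up either arbitrary initialization or internal stability, whereas two vectors allow both. These works take the form of the algorithm as given.

Links of dimension less than $m$ were studied for linear consensus in \cite{ys,zllm}, and for linear equations with time-varying compression in \cite{wrys}. Tyurin \cite{tyurin} used tree packings to obtain time complexities, optimal up to logarithmic factors, for stochastic optimization over bidirectional links. Zhou and Sun \cite{zs} bounded the rate of computing a finite-field sum at all nodes between a packing of in- and out-trees and a cut bound. Their model is block coding, and our results do not decide its capacity. We know of no published necessary and sufficient condition for optimization flows on general directed channels.

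Thomassen \cite{thom} conjectured that every digraph of large enough arc-connectivity has an in-tree and an out-tree that are arc-disjoint and have the same prescribed root. Bang-Jensen and Yeo \cite{bjy} conjectured that it even has two arc-disjoint strongly connected spanning subgraphs. We know of no proof of either statement. Deciding whether the two trees exist is NP-complete, a result of Thomassen published in \cite{bj}.

Several of our tools are borrowed. Splicing two equilibria with equal messages is the rectangle argument of mechanism design and continuous communication complexity \cite{mr,abelson}. The rescaling in Lemma~\ref{iso} is the radial isotropic position of Barthe and Forster \cite{barthe,forster}. The theorem of Marcus, Spielman and Srivastava \cite{mss} was applied to spanning trees by Harvey and Olver \cite{ho}.

\subsection{Main Contribution}
We consider autonomous schemes of finite order on a fixed digraph, with continuous tame laws and unique solutions. From every initial state, the decisions must converge to the optimum and all states must settle in a common bounded set. The objectives are smooth and strongly convex, with known constants. In this model we prove the following.
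\begin{itemize}
\item A scheme exists if and only if reversing some directed cycles produces $m$ in-trees and $m$ out-trees that are arc-disjoint and share a root. Necessity holds already for averaging, with no assumption on the rate or on the convergence of auxiliary states. Sufficiency is achieved by a linear, exponentially convergent scheme (Theorem~\ref{main}).
\item Deciding whether a scheme exists is NP-complete for $m=1$ (Theorem~\ref{np}).
\item A scheme exists on every digraph of arc-connectivity at least $4m+16\sqrt{m+4}+32$. No bound below $2m$ has this property (Theorem~\ref{conn}).
\end{itemize}

\subsection{Paper Organization}
Section~2 collects the known results that we use, and Section~3 defines the model. Section~4 characterizes the networks that admit a scheme and treats the decision problem. Section~5 concerns highly connected networks. Section~6 concludes, and the Appendix proves three technical lemmas.

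\section{Preliminaries}

\subsection{Directed Graphs}
Throughout, $\G=(\V,\E)$ is a digraph with $N\ge2$ nodes, without loops and possibly with parallel arcs. An arc leads from its \emph{tail} to its \emph{head}. For $S\subseteq\V$ and $X\subseteq\E$, let $S^c=\V\setminus S$. We write $X[S]$ for the arcs of $X$ with both ends in $S$, and $X_S$ for those with at least one end in $S$. The number of arcs of $X$ from $S^c$ to $S$ is $\rho_X(S)$, and $\rho=\rho_\E$. The digraph is \emph{$k$-arc-strong} if $\rho(S)\ge k$ whenever $\emptyset\ne S\ne\V$.

In a \emph{spanning tree} $T$ the directions are ignored, and $\omega(T-S)$ is the number of components left when the nodes of $S$ are deleted. An \emph{in-tree} (\emph{out-tree}) is a spanning tree whose arcs all point toward (away from) one node, its root.

A \emph{cycle reversal} of $\G$ is a digraph obtained by reversing a family, possibly empty, of arc-disjoint directed cycles. These are exactly the reorientations that preserve every in-degree, because an arc set with equal in- and out-degrees splits into directed cycles. Since
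\begin{equation}\label{indeg}
\rho(S)=\sum_{i\in S}\rho(\{i\})-|\E[S]|,
\end{equation}
a cycle reversal leaves $\rho$ unchanged.

\begin{lem}[Edmonds; see \cite{sch}]\label{edm}
A $k$-arc-strong digraph has $k$ arc-disjoint out-trees with any prescribed common root. By symmetry it also has $k$ such in-trees, which may overlap the out-trees.
\end{lem}

\subsection{Matroids}
Fix $m\ge1$ and put $q=m(N-1)$. An \emph{$m$-tree} is a union of $m$ arc-disjoint spanning trees, so it has $q$ arcs. For a partition $\cP$ of a node set, $\delta(\cP)$ is the set of arcs that join two different parts. The following theorems of Nash-Williams, Edmonds and Rado can be found in \cite{sch}.

\begin{lem}\label{mat}
(i) The unions of $m$ forests are the independent sets of a matroid $M$ on $\E$. For $X\subseteq\E[S]$, its rank function is the following minimum over partitions of $S$:
\begin{equation}\label{rank}
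r(X)=\min_{\cP}\big\{|X\cap\delta(\cP)|+m(|S|-|\cP|)\big\}.
\end{equation}

(ii) Two matroids on $\E$ with ranks $r_1,r_2$ have a common independent set of size $q$ if $r_1(X)+r_2(\E\setminus X)\ge q$ for all $X\subseteq\E$.

(iii) Let $Z_i$, $i\in\V$, be disjoint sets in a matroid, and let $d_i\ge0$ be integers. If $\bigcup_{i\in U}Z_i$ has rank at least $\sum_{i\in U}d_i$ for all $U\subseteq\V$, then some independent set has exactly $d_i$ elements in each $Z_i$.
\end{lem}
Recall also that the dual of a matroid with ground set $Z$ and rank $r_1$ has rank function $|Y|-r_1(Z)+r_1(Z\setminus Y)$, $Y\subseteq Z$.

\subsection{Tame Sets and Degree}
Fix an o-minimal expansion of the real field; \emph{definable} refers to this structure. A continuous map is \emph{tame} if its restriction to every compact box is definable. With the structure $\R_{\rm an}$, all real-analytic maps, all continuous semialgebraic maps and their compositions are tame \cite{vdm}. Saturations, dead zones and rational powers are examples.

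\begin{lem}[\cite{vdd}, Chapters 4, 6, 7]\label{tame}
Let all given sets and maps be definable.

(i) A map does not raise dimension. The values whose fiber has dimension $l$ form a definable set $Y$, and its preimage has dimension $\dim Y+l$.

(ii) If $Y\ne\emptyset$, then $\dim(\overline Y\setminus Y)<\dim Y$. A subset of $\R^n$ has dimension $n$ if it has an interior point. Otherwise it has smaller dimension and is nowhere dense.

(iii) Each point of $\overline Y$ is the limit as $\tau\to0$ of a definable curve $(0,1)\to Y$.

(iv) A surjection has a definable right inverse. A map on an open set is $C^1$ on a dense open subset.
\end{lem}

Let $\mathbb B_R$ be the open ball of radius $R$ about the origin. The next fact is classical, cf.\ \cite{kz}; a proof is included in Appendix A.1.

\begin{lem}\label{degree}
Let $\Phi:\R^d\to\R^d$ be continuous. Suppose that the forward solutions of $\dot s=\Phi(s)$ are unique, exist for all time, and eventually remain in one common bounded set. Then, for all large $R$, the Brouwer degree $\deg(-\Phi,\mathbb B_R,0)$ is defined and equals $1$.
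\end{lem}

\subsection{Stabilization and Discrepancy}
\begin{lem}[Wang and Davison \cite{wd}]\label{wd}
Consider $\dot\chi=A_0\chi+\sum_j\beta_j\nu_j$ with scalar inputs $\nu_j$ and outputs $\gamma_j^T\chi$. Suppose that every number which is an eigenvalue of $A_0+\sum_jK_j\beta_j\gamma_j^T$ for all real gains $K_j$ has negative real part. Then there are finite-dimensional linear time-invariant controllers, the $j$th producing $\nu_j$ from $\gamma_j^T\chi$ alone, for which the closed-loop matrix is Hurwitz.
\end{lem}

We use the Kadison--Singer theorem \cite{mss} in the following form.

\begin{lem}[Kyng, Luh and Song \cite{kls}]\label{kls}
For finitely many real vectors $w_e$ there are signs $\epsilon_e\in\{-1,1\}$ such that, in spectral norm,
$\big\|\sum_e\epsilon_ew_ew_e^T\big\|\le4\big\|\sum_e|w_e|^2w_ew_e^T\big\|^{1/2}$.
\end{lem}

\section{Problem Definition}

\subsection{Objective}
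Node $i$ holds a function $f_i:\R^m\to\R$, and the network seeks the minimizer $x^*$ of $\sum_if_i$. Constants $0<\mu\le L$ are given.

\medskip\noindent{\bf A1.} Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\medskip

\noindent For necessity we use only the \emph{averaging problems}
\begin{equation}\label{avg}
f_i(x)=\frac\mu2|x-u_i|^2,\qquad u=(u_1,\dots,u_N)\in\R^{mN},
\end{equation}
whose solution is $\bar u=\frac1N\sum_iu_i$.

\subsection{Information Flow}
The state $s_i=(x_i,z_i)$ of node $i$ consists of a decision $x_i\in\R^m$ and an auxiliary vector $z_i$ of any finite dimension. The node measures $g_i=\nabla f_i(x_i)$. Each arc $e$ with tail $i$ carries one real signal
\begin{equation}\label{msg}
y_e=h_e(s_i,g_i).
\end{equation}
A link of dimension $l$ is thus represented by $l$ parallel arcs. The vector of signals on the arcs with head $i$ is denoted by $n_i$.

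\subsection{Computational Capacity}
The states evolve by
\begin{equation}\label{dyn}
\dot s_i=\mathcal J_i(s_i,n_i,g_i),\qquad i\in\V.
\end{equation}
A \emph{scheme} is a choice of the state dimensions and of the maps $h_e$ and $\mathcal J_i$. It may depend on $\G,m,\mu,L$, but not on the objectives. It is \emph{linear} if all these maps are linear. Every scheme in this paper is subject to the following assumption.

\medskip\noindent{\bf A2.} The maps $h_e$ and $\mathcal J_i$ are continuous and tame, and the forward solutions of (\ref{msg})--(\ref{dyn}) are unique for the objectives considered.

\subsection{Problem}
\begin{defn}
A scheme achieves \emph{bounded global optimal consensus} for given objectives if there is a bounded set such that every solution, from any initial state, exists for all $t\ge0$, eventually remains in that set, and satisfies $x_i(t)\to x^*$ for all $i$.
\end{defn}
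The bounded set may depend on the objectives. No rate and no Lyapunov stability are required, and the auxiliary states may oscillate forever. We ask which digraphs admit such a scheme.

\section{General Digraphs}

\subsection{Exact Solution}
\begin{thm}\label{main}
For every digraph $\G$, every $m\ge1$ and all $0<\mu\le L$, the following statements are equivalent.

(i) Some scheme satisfying A2 achieves bounded global optimal consensus for all averaging problems (\ref{avg}) with $u$ in some nonempty open set.

(ii) Some linear scheme has, for all objectives satisfying A1, a globally exponentially stable equilibrium at which $x_1=\dots=x_N=x^*$.

(iii) There are arc-disjoint spanning trees $T_1,\dots,T_m$ such that
\begin{equation}\label{tough}
\sum_{c=1}^m\omega(T_c-S)\le\rho(S)\qquad\text{for all nonempty }S\subseteq\V.
\end{equation}

(iv) Some cycle reversal of $\G$ contains $m$ in-trees and $m$ out-trees that are pairwise arc-disjoint and have a common root.

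When these statements hold, the root in (iv) can be prescribed.
\end{thm}
We call such a digraph \emph{$m$-feasible}.

\begin{remark}\label{count}\rm
Feasibility depends only on the undirected graph and on how many signals each node receives. By (iv), at least $2m(N-1)$ channels are needed. A tree with $m$ channels in each direction on every edge attains this number.
\end{remark}

\begin{remark}\rm
The reversal in (iv) cannot be omitted. Take the cycle $1\to2\to3\to4\to1$ with the extra arcs $2\to4$ and $4\to2$. An out-tree rooted at $1$ contains $2\to3$, and an in-tree rooted at $1$ contains $3\to4$. If the two trees were disjoint, both would need $2\to4$. Now glue two copies of this digraph at node $1$. Any spanning in-tree and out-tree with a common root restrict, on one of the copies, to trees rooted at $1$. So the glued digraph has no disjoint pair for any root. Yet it is $1$-feasible: reversing $2\to3\to4\to2$ in each copy gives the disjoint paths $1\to2\to4\to3$ and $3\to2\to4\to1$.
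\end{remark}

Clearly (ii) implies (i). We prove in turn that (i) implies (iii), that (iii) and (iv) are equivalent, and that (iii) implies (ii). For $\cI=T_1\cup\dots\cup T_m$, counting the nodes and arcs of the forests $T_c-S$ gives $\sum_c\omega(T_c-S)=m(N-|S|)-(q-|\cI_S|)$. Hence (\ref{tough}) can be written as
\begin{equation}\label{touch}
m+|\cI_S|\le\rho(S)+m|S|.
\end{equation}

\subsubsection{Necessity}
Assume (i) for all $u$ in a bounded open box $\cU$. Write the closed loop as $\dot s=\Phi(s,u)$ with $s\in\R^d$. An equilibrium is a solution, so
\begin{equation}\label{eq}
\Phi(s,u)=0,\ u\in\cU\quad\Longrightarrow\quad x_i=\bar u\ \text{ for all }i.
\end{equation}
The \emph{view} $v_S(s,u)$ of a nonempty node set $S$ lists the states $s_i$ and data $u_i$ for $i\in S$, together with the $\rho(S)$ signals entering $S$. Only $\rho(S)+m|S|$ of these numbers come from outside the dynamics of $S$. The next lemma, proved in Appendix A.2, selects equilibria whose views have no more degrees of freedom than that.

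\begin{lem}\label{section}
There are a nonempty open set $\cU'\subseteq\cU$, a bounded definable map $\sigma:\cU'\to\R^d$, and bounded definable sets $Z_S$ with $\dim Z_S\le\rho(S)+m|S|$, such that $\Phi(\sigma(u),u)=0$ and $v_S(\sigma(u),u)\in Z_S$ for all $u\in\cU'$ and all nonempty $S$.
\end{lem}

Let $y_e(u)$ be the signal on $e$ at the equilibrium $\sigma(u)$, and let $y_X=(y_e)_{e\in X}$. By Lemma~\ref{tame}(iv) we may shrink $\cU'$ so that these maps are $C^1$. We shrink it further so that each of the finitely many maps $y_X$ has constant rank. Fix $u^0\in\cU'$. Let $W_0=\{w\in\R^{mN}:\sum_iw_i=0\}$, which has dimension $q$. Let $r'(X)$ be the rank of the linear forms $Dy_e(u^0)|_{W_0}$, $e\in X$. This is a matroid rank function on $\E$.

\medskip\noindent{\it Step 1.} We show that every partition $\cP$ of $\V$ into $p$ parts satisfies
\begin{equation}\label{cross}
r'(\delta(\cP))\ge m(p-1).
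\end{equation}
Let $p\ge2$ and $X=\delta(\cP)$. Suppose that $y_X(u)=y_X(u')$, and take $P\in\cP$. Give the nodes of $P$ their states and data from $(\sigma(u'),u')$, and give the other nodes theirs from $(\sigma(u),u)$. The spliced data $\hat u$ lie in the box $\cU$. Every node has the same state, gradient and incoming signals as in the equilibrium it was taken from, so the spliced state is an equilibrium. Applying (\ref{eq}) at a node outside $P$ shows that $\hat u$ and $u$ have the same mean. Therefore $\sum_{i\in P}u_i=\sum_{i\in P}u_i'$.

Thus the sums over the parts are constant on each fiber of $y_X$. By the constant rank theorem they vanish on $\ker Dy_X(u^0)$. This kernel then has dimension at most $m(N-p)$, and (\ref{cross}) follows.

\medskip\noindent{\it Step 2.} Given $X\subseteq\E$, let the partition $\cP$ of $\V$ attain the minimum in (\ref{rank}). By (\ref{cross}),
\[
r(X)+r'(\E\setminus X)\ge|X\cap\delta(\cP)|+m(N-p)+m(p-1)-|X\cap\delta(\cP)|=q.
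\]
Lemma~\ref{mat}(ii) gives an $m$-tree $\cI$ whose forms $Dy_e(u^0)|_{W_0}$ are linearly independent.

\medskip\noindent{\it Step 3.} Let $S$ be nonempty. Since $W_0$ is the kernel of $u\mapsto\bar u$, the map $u\mapsto(\bar u,y_{\cI_S}(u))$ is a submersion at $u^0$. Its image therefore has dimension $m+|\cI_S|$. On the other hand, its value is a definable function of the view of $S$. Indeed, $\bar u=x_i$ for $i\in S$, the entering signals belong to the view, and the signals sent by nodes of $S$ are given by (\ref{msg}). So the image has dimension at most $\dim Z_S\le\rho(S)+m|S|$. This is (\ref{touch}), and (iii) is proved. \qed

\subsubsection{The Graph Conditions}
Call a partition $\E=\cR\cup\cB$ \emph{admissible} if
\begin{equation}\label{adm}
r(\cR[S^c])+r(\cB[S])+\rho(S)\ge q\qquad\text{for all }S\subseteq\V.
\end{equation}
A \emph{trail} is a directed walk without repeated arcs.

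\begin{lem}\label{graph}
(a) Statement (iv) implies (iii).

(b) Statement (iii) implies that an admissible partition exists.

(c) If an admissible partition exists, then (iv) holds with any prescribed root. Moreover, $\G$ itself contains $q$ arc-disjoint trails, each with at least two arcs, whose first arcs form an $m$-tree and whose last arcs form an $m$-tree.
\end{lem}
{\it Proof.} (a) We work in the cycle reversal, which has the same $\rho$. Let $o$ be the root. For an in-tree $T$, the number $\omega(T-S)$ equals $\rho_T(S)$ if $o\in S$, and $\rho_T(S)+1$ otherwise. In the second case each of the $m$ out-trees has an arc entering $S$. So the in-trees satisfy (\ref{tough}).

(b) Take $\cR=\cI=T_1\cup\dots\cup T_m$ and $\cB=\E\setminus\cI$. Then (\ref{adm}) holds for $S=\emptyset$. Let $t(P)$ count the arcs of $\cI$ with tail in $P$, so that $|\cI_P|=t(P)+\rho_\cI(P)$. By (\ref{touch}),
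\[
t(P)\le\rho_\cB(P)+m(|P|-1)\qquad\text{for all nonempty }P.
\]
For nonempty $S$, sum this over a partition of $S$ that attains $r(\cB[S])$ in (\ref{rank}). The result is $t(S)\le\rho_\cB(S)+r(\cB[S])$, that is, $|\cI_S|\le\rho(S)+r(\cB[S])$. Since $r(\cI[S^c])=q-|\cI_S|$, we obtain (\ref{adm}).

(c) Taking $S=\emptyset$ and $S=\V$ in (\ref{adm}) gives $r(\cR)=r(\cB)=q$. Give each arc two \emph{ports}, one at its tail and one at its head. For $X\in\{\cR,\cB\}$, take the dual of $M|X$ and replace each arc by its two ports, as parallel elements. Call the resulting matroid $M_X$. A set of ports that meets exactly the arcs $X'\subseteq X$ has rank $|X'|-q+r(X\setminus X')$ in $M_X$.

Let $\widehat M$ be the direct sum of $M_\cB$ and the dual of $M_\cR$. A base of $\widehat M$ consists of both ports of each arc of an $m$-tree $\cI\subseteq\cR$, no port of the arcs of an $m$-tree $\cO\subseteq\cB$, and one port of every other arc. In particular it has $|\E|$ elements. By the dual rank formula, the ports located in $S^c$ have ranks
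\[
|\cB|-|\cB[S]|-q+r(\cB[S])\qquad\text{and}\qquad|\cR|-|\cR[S]|+r(\cR[S^c])
\]
in the two summands. By (\ref{adm}) and (\ref{indeg}), these add up to at least
\[
|\E|-|\E[S]|-\rho(S)=\sum_{i\in S^c}\rho(\{i\}).
\]
Lemma~\ref{mat}(iii) gives an independent set with exactly $\rho(\{i\})$ ports at each node $i$. It has $|\E|$ elements, so it is a base. Call its ports \emph{chosen}, and let $\cI$ and $\cO$ be its two $m$-trees.

Given a root $o$, orient the trees of $\cI$ toward $o$, the trees of $\cO$ away from $o$, and every other arc toward its chosen port. At any node, the number of arcs of $\cI$ that now leave it equals the number of arcs of $\cO$ that now enter it: both are $0$ at $o$ and $m$ elsewhere. So the new in-degree of $i$ is its number of chosen ports, which is its old in-degree. This proves (iv).

Return to the original directions, and let $\cK$ be the set of arcs for which only the tail port is chosen. Each node has as many chosen tail ports as unchosen head ports. So at each node we can match the entering arcs of $\cO\cup\cK$ bijectively with the leaving arcs of $\cK\cup\cI$. Start from an arc of $\cO$ and follow the matching. The matching is injective and never leads to $\cO$. Hence the $q$ walks obtained in this way repeat no arc, are disjoint, and end with the $q$ arcs of $\cI$. \qed

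\subsubsection{Sufficiency}
Assume (iii), and take the trails of Lemma~\ref{graph}(c). Each trail will maintain one Lagrange multiplier. It measures a disagreement on its first arc and applies two opposite forces across its last arc.

Split the first arcs into $m$ spanning trees, and do the same with the last arcs. For an arc $e$ from $i$ to $i'$ in the $c$th tree of either family, define $b_e\in\R^{mN}$ by $b_e^Tx=x_i^c-x_{i'}^c$, where superscripts denote coordinates. Let row $j$ of the matrix $C$ be $b_e^T$ for the first arc $e$ of trail $j$. Let column $j$ of the matrix $B$ be $b_e$ for its last arc $e$. With $\mathcal M=\{x:x_1=\dots=x_N\}$, we have $\ker C=\mathcal M$ and ${\rm range}\,B=\mathcal M^\perp$. So the $q\times q$ matrix $CB$ is invertible.

Let trail $j$ have $\ell_j\ge0$ intermediate arcs, and let $g(x)$ be the stacked vector of local gradients. Consider
\begin{equation}\label{scheme}
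\begin{aligned}
\dot x&=B\lambda-\alpha g(x),&\qquad \dot\lambda_j&=\nu_j,\\
w_{j,0}&=(Cx)_j,&\qquad \dot w_{j,l}&=w_{j,l-1}-w_{j,l}\quad(1\le l\le\ell_j),
\end{aligned}
\end{equation}
where $\alpha>0$ and $\nu_j$ is the output of a linear controller with input $w_{j,\ell_j}$.

This is a linear scheme on $\G$. The first arc of trail $j$ carries the relevant coordinate of the decision of its tail, so its head can form $w_{j,0}$. The tail of the $l$th intermediate arc stores $w_{j,l}$ and sends it. The tail of the last arc stores the controller state and $\lambda_j$, and sends $\lambda_j$. Thus $\lambda_j$ is known at the two nodes where column $j$ of $B$ is nonzero.

\medskip\noindent{\it Step 1: the controllers.} Put $\xi=Cx$ and set $\alpha=0$ for the moment. Then $(\xi,w,\lambda)$ obeys a linear system with $\dot\xi=CB\lambda$, inputs $\nu_j$ and outputs $w_{j,\ell_j}$. With zero gains its eigenvalues lie in $\{0,-1\}$. With the unit gains $\nu_j=w_{j,\ell_j}$, a rest point has $\lambda=0$ and $\xi_j=w_{j,0}=\dots=w_{j,\ell_j}=0$, so $0$ is not an eigenvalue. Lemma~\ref{wd} now provides controllers with a Hurwitz closed-loop matrix $A$. Choose $Q\succ0$ with $A^TQ+QA=-2I$.

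\medskip\noindent{\it Step 2: the step size.} The vector $g^*=g(\mathbf 1\otimes x^*)$ lies in $\mathcal M^\perp$, so $B\lambda^*=\alpha g^*$ for some $\lambda^*$. Let $\zeta$ collect $\xi$, $w$, $\lambda-\lambda^*$ and the controller states, and let $\bar x=\frac1N\sum_ix_i$. Then $(\bar x-x^*,\zeta)$ are affine coordinates on the state space, and
\[
\dot{\bar x}=-\frac\alpha N\sum_i\nabla f_i(x_i),\qquad
\dot\zeta=A\zeta-\alpha\big(C(g(x)-g^*),0,\dots,0\big).
\]
Put $a=|\bar x-x^*|$ and $b=|\zeta|$. The vector $x-\mathbf 1\otimes\bar x$ is a linear function of $\xi$. By A1 there is therefore a constant $c_0>0$, independent of $\alpha$ and of the objectives, such that
\[
\frac{d}{dt}\frac{a^2}2\le-\alpha\mu a^2+\alpha c_0ab,\qquad
\frac{d}{dt}\frac{\zeta^TQ\zeta}2\le-b^2+\alpha c_0b(a+b).
\]
For $0<\alpha<\mu/(c_0^2+\mu c_0)$, the sum of the right-hand sides is a negative definite quadratic form in $(a,b)$. This proves (ii) and completes the proof of Theorem~\ref{main}. \qed

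\subsection{Complexity of the Condition}
\begin{thm}\label{np}
Deciding whether a digraph is $1$-feasible is NP-complete.
\end{thm}
{\it Proof.} Statement (iv) provides a certificate. We reduce from the problem of splitting a $4$-regular graph $\Gamma$ into two Hamiltonian cycles, which is NP-complete \cite{per}.

Replace one vertex of $\Gamma$ by a complete graph on new vertices $a,b,c,d$, each of which inherits one of its four edges. Then split $a$ into $a_1$, which keeps the inherited edge and $ab$, and $a_2$, which keeps $ac$ and $ad$. Call the result $\Gamma'$.

We claim that $\Gamma'$ splits into two Hamiltonian $a_1$--$a_2$ paths if and only if $\Gamma$ splits into two Hamiltonian cycles. Given the paths, identify $a_1$ with $a_2$. Each resulting cycle uses exactly two of the four inherited edges, so contracting the complete graph gives the required cycles. Conversely, given the cycles, let the first use the edges inherited by $a$ and by $p\in\{b,c,d\}$. Choose $p'\in\{c,d\}\setminus\{p\}$, and let $p''$ be the fourth new vertex. Route the first cycle along $a,p',p'',p$ and the second along $p',p,a,p''$. Each then has one edge at $a_1$ and one at $a_2$. This proves the claim.

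All degrees of $\Gamma'$ are even. Orient it so that in- and out-degrees agree, and call the digraph $\G$. It has exactly $2(N-1)$ arcs. If the two paths exist, directing them in opposite senses gives the same in-degrees, so (iv) holds. Conversely, if (iv) holds, the two trees use all arcs. The in-degree of each node then equals its degree in the in-tree. So both trees have degree $1$ at $a_1$ and $a_2$ and degree $2$ elsewhere, and they are the required paths. \qed

\subsection{Discussion: The Role of the Assumptions}
\begin{itemize}
\item \emph{Arbitrary initial states.} A directed ring with $m$ channels per hop is not $m$-feasible for $N\ge3$, by Remark~\ref{count}. The flow of \cite{kia} solves the problem on it, but needs auxiliary states that initially sum to zero.
\item \emph{Boundedness and autonomy.} The discrete-time method of \cite{drfl} transmits one vector and needs no initialization, but one of its states grows linearly. A common clock allows a scalar channel to be shared in time \cite{wrys}. Theorem~\ref{main} makes no claim about such schemes.
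\item \emph{Tameness.} It is used only for necessity. We do not know whether continuity alone would be enough.
\item \emph{Design.} The scheme (\ref{scheme}) runs locally, but its trails, controllers and step size are chosen with knowledge of the graph. We give no estimate of its exponential rate.
\end{itemize}

\section{Highly Connected Digraphs}
By (\ref{tough}), an $m$-feasible digraph is $m$-arc-strong. Despite Theorem~\ref{np}, the converse holds up to a constant factor that does not depend on the network.

\begin{thm}\label{conn}
Every $k$-arc-strong digraph with
\begin{equation}\label{k}
k\ge4m+16\sqrt{m+4}+32
\end{equation}
is $m$-feasible. For every $m$, some $(2m-1)$-arc-strong digraph is not $m$-feasible.
\end{thm}

\begin{remark}\rm
For $m=1$, the theorem says that every $72$-arc-strong digraph has, for any prescribed root, a cycle reversal with a disjoint in-tree and out-tree. For $m=2$, it gives a cycle reversal with two arc-disjoint strongly connected spanning subgraphs. So the conjectures of \cite{thom,bjy} hold up to cycle reversal. We do not prove the conjectures themselves. By Theorem~\ref{main}, the weaker statement is all that optimization requires.
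\end{remark}

The difficulty is that the in-trees and out-trees of Lemma~\ref{edm} overlap. We divide the arcs so that one class retains about half of the in-trees in a spectral sense, and the other retains about half of the out-trees. Such a division turns out to be admissible.

\subsection{Preliminary Lemmas}
Let $H$ be a union of $k$ arc-disjoint spanning trees. For nonempty $U\subseteq\V$, put
\[
\Delta_H(U)=k(|U|-1)-|H[U]|.
\]
The first lemma is proved in Appendix A.3.

\begin{lem}\label{iso}
There are vectors $v_e\in\R^{N-1}$, $e\in H$, with $\sum_ev_ev_e^T=I$ and $|v_e|^2=1/k$, and with the following property. For any disjoint nonempty node sets $P_1,\dots,P_p$, the vectors $v_e$ with $e\in\bigcup_jH[P_j]$ span a space of dimension at most $\sum_j(|P_j|-1)$.
\end{lem}

In these coordinates, a single matrix inequality controls all induced subgraphs.

\begin{lem}\label{induced}
If $X\subseteq H$ satisfies $\sum_{e\in X}v_ev_e^T\succeq\frac{2m}kI$, then for all nonempty $U\subseteq\V$,
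\[
r(X[U])\ge m(|U|-1)-\tfrac12\Delta_H(U).
\]
\end{lem}
{\it Proof.} Let $\cP$ be a partition of $U$ into $p$ parts, and let $t=|X\cap\delta(\cP)|$. By Lemma~\ref{iso}, there is a subspace $W$ of dimension $|U|-1$ that contains $v_e$ for all $e\in H[U]$. There is also a subspace $W'\subseteq W$ of dimension $|U|-p$ that contains $v_e$ for all arcs of $H$ lying inside a part. Let $\Pi_W$ and $\Pi$ be the orthogonal projections onto $W$ and $W\cap(W')^\perp$. The rank of $\Pi$ is $p-1$.

Since $\sum_{e\in H}|\Pi_Wv_e|^2=\dim W$, we have
\[
\sum_{e\in H\setminus H[U]}|\Pi v_e|^2\le\sum_{e\in H\setminus H[U]}|\Pi_Wv_e|^2=|U|-1-\frac{|H[U]|}k=\frac{\Delta_H(U)}k.
\]
An arc inside a part has $\Pi v_e=0$, and an arc between two parts has $|\Pi v_e|^2\le1/k$. Hence
\[
\frac{2m}k(p-1)\le\sum_{e\in X}|\Pi v_e|^2\le\frac{t+\Delta_H(U)}k.
\]
It follows that $t\ge t/2\ge m(p-1)-\frac12\Delta_H(U)$. Adding $m(|U|-p)$ and using (\ref{rank}) proves the lemma. \qed

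\subsection{Proof of Theorem~\ref{conn}}
{\it Step 1: two families of trees.} Fix a root $o$. By Lemma~\ref{edm}, let $H^-$ be a union of $k$ disjoint in-trees and $H^+$ a union of $k$ disjoint out-trees, all rooted at $o$. Let $\emptyset\ne S\ne\V$. Every node other than $o$ is the tail of $k$ arcs of $H^-$ and the head of $k$ arcs of $H^+$. Therefore
\[
|H^-[S^c]|\ge k|S^c\setminus\{o\}|-\rho(S),\qquad|H^+[S]|\ge k|S\setminus\{o\}|-\rho(S).
\]
Adding these inequalities gives
\begin{equation}\label{def}
\Delta_{H^-}(S^c)+\Delta_{H^+}(S)\le2\rho(S)-k.
\end{equation}

\medskip\noindent{\it Step 2: a simultaneous splitting.} Apply Lemma~\ref{iso} to $H^-$ and $H^+$ separately, obtaining vectors $v_e^-$ and $v_e^+$. Set $v_e^\pm=0$ for $e\notin H^\pm$, and put $w_e=(v_e^-,v_e^+)$. Then $|w_e|^2\le2/k$ and $\sum_ew_ew_e^T\preceq2I$. Lemma~\ref{kls} gives signs with $\|\sum_e\epsilon_ew_ew_e^T\|\le8/\sqrt k$. Let $\cR$ be the set of arcs with sign $+1$, and let $\cB$ be the rest. The two diagonal blocks of the signed sum obey the same norm bound, so
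\[
\sum_{e\in\cR}v_e^-(v_e^-)^T\succeq\Big(\frac12-\frac4{\sqrt k}\Big)I,\qquad
\sum_{e\in\cB}v_e^+(v_e^+)^T\succeq\Big(\frac12-\frac4{\sqrt k}\Big)I.
\]
Condition (\ref{k}) says that $\sqrt k\ge4+2\sqrt{m+4}$, which gives $\frac12-\frac4{\sqrt k}\ge\frac{2m}k$.

\medskip\noindent{\it Step 3: admissibility.} Apply Lemma~\ref{induced} to $\cR\cap H^-$ and to $\cB\cap H^+$. Taking $U=\V$ gives $r(\cR)=r(\cB)=q$, which is (\ref{adm}) for $S=\emptyset$ and $S=\V$. For every other $S$, inequality (\ref{def}) gives
\[
r(\cR[S^c])+r(\cB[S])+\rho(S)\ge m(N-2)+\frac k2\ge q.
\]
The partition is admissible, so $\G$ is $m$-feasible by Lemma~\ref{graph}(c).

Finally, a directed ring with $N>2m$ nodes and $2m-1$ parallel arcs per hop is $(2m-1)$-arc-strong. It has $(2m-1)N<2m(N-1)$ arcs, so it is not $m$-feasible by Remark~\ref{count}. \qed

\section{Conclusions}
For tame autonomous schemes with ultimately bounded states, the possibility of exact global optimization on a fixed digraph is a combinatorial property. Up to the reversal of cycles, the channels must hold one in-tree and one out-tree per coordinate. Nonlinear laws do not enlarge this class of networks. The property is NP-complete to decide, but it follows from an arc-connectivity that is linear in $m$ and independent of the network size.

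The least sufficient connectivity lies between $2m$ and $4m+O(\sqrt m)$, and its value is left open. So are the case of continuous laws that are not tame and the best convergence rate on a feasible network.

\section*{Appendix}

\subsection*{A.1\ \ Proof of Lemma~\ref{degree}}
By uniqueness, the solutions form a continuous semiflow $\phi_t$. Let $\Omega$ be an open ball that contains the common bounded set. By continuity and compactness there is a $T_0$ such that every solution starting in $\overline\Omega$ lies in $\Omega$ at some time in $[1,T_0]$. Such a solution therefore never leaves the compact set $K=\bigcup_{0\le t\le T_0}\phi_t(\overline\Omega)$.

Let $R$ be so large that $K\subset\mathbb B_R$. By compactness again, every solution starting in $\overline{\mathbb B}_R$ meets $\Omega$ by some common time $T>0$. Then $\phi_T(\overline{\mathbb B}_R)\subseteq K$, so $s\mapsto s-\phi_T(s)$ has degree $1$ on $\mathbb B_R$. Now consider the homotopy
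\[
(s,t)\mapsto-\int_0^1\Phi(\phi_{\theta t}(s))\,d\theta,\qquad0\le t\le T.
\]
It equals $-\Phi(s)$ at $t=0$ and $(s-\phi_t(s))/t$ for $t>0$. It has no zero with $|s|=R$, because all equilibria and periodic orbits lie in $\Omega$. Hence $-\Phi$ has degree $1$. \qed

\subsection*{A.2\ \ Proof of Lemma~\ref{section}}
The views of all equilibria may form too large a set. We keep only equilibria that survive a generic perturbation of the equations.

Let $d_S$ be the total state dimension of the nodes in $S$, and put $D_S=\rho(S)+m|S|$. The components of $\Phi$ that belong to $S$ have the form $\Psi_S(v_S(s,u))$, where $\Psi_S:\R^{d_S+D_S}\to\R^{d_S}$ is tame. Fix a positive integer $R$ and compact boxes $K_S\supseteq v_S(\overline{\mathbb B}_R\times\overline\cU)$.

Call $\eta\in\R^d$ \emph{good} if, for every nonempty $S$, the set $\{v\in K_S:\Psi_S(v)=\eta_S\}$ has dimension at most $D_S$. Here $\eta_S$ denotes the components that belong to $S$. By Lemma~\ref{tame}(i), the values $\eta_S$ with a larger fiber form a definable set of dimension less than $d_S$. So the good vectors form a dense definable set. Lemma~\ref{tame}(iii) gives a definable curve $\eta(\tau)$ of good vectors that tends to $0$ as $\tau\to0$. Define
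\[
Y_S=\{(\tau,v)\in(0,1)\times K_S:\Psi_S(v)=\eta_S(\tau)\},\qquad Z_S=\{v:(0,v)\in\overline{Y_S}\}.
\]
Then $\dim Y_S\le D_S+1$ and $\{0\}\times Z_S\subseteq\overline{Y_S}\setminus Y_S$. By Lemma~\ref{tame}(ii), $\dim Z_S\le D_S$. Let
\[
\Sigma_R=\{(s,u)\in\overline{\mathbb B}_R\times\cU:\ \Phi(s,u)=0,\ v_S(s,u)\in Z_S\text{ for all nonempty }S\},
\]
and let $\cU_R$ be its projection to $\cU$. Both sets are definable.

Fix $u\in\cU$, and take $R$ large enough for Lemma~\ref{degree}. Since the degree is nonzero, the equation $\Phi(s,u)=\eta(\tau)$ has a solution $s_\tau\in\mathbb B_R$ for all small $\tau$. We have $(\tau,v_S(s_\tau,u))\in Y_S$ for all $S$. So any limit point $s$ of $s_\tau$ as $\tau\to0$ satisfies $(s,u)\in\Sigma_R$.

The countably many sets $\cU_R$ therefore cover $\cU$. By Baire's theorem and Lemma~\ref{tame}(ii), one of them contains an open box $\cU'$. For this $R$, Lemma~\ref{tame}(iv) gives a definable map $\sigma$ with $(\sigma(u),u)\in\Sigma_R$ for all $u\in\cU'$. \qed

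\subsection*{A.3\ \ Proof of Lemma~\ref{iso}}
Let $a_e\in\R^{N-1}$ be the signed incidence vector of $e$, with the entry of one fixed node deleted. For $t\in\R^H$, put
\[
\Lambda(t)=\sum_{e\in H}\exp(t_e)\,a_ea_e^T,\qquad\varphi(t)=\log\det\Lambda(t)-\frac1k\sum_{e\in H}t_e.
\]
By the matrix-tree theorem, $\det\Lambda(t)$ is the sum of $\exp(\sum_{e\in T}t_e)$ over the spanning trees $T\subseteq H$. One of the $k$ given trees has $\sum_{e\in T}t_e\ge\frac1k\sum_{e\in H}t_e$, so $\varphi\ge0$.

For $\varepsilon>0$, let $t$ minimize $\varphi(t)+\varepsilon|t|^2$. Then $\varepsilon|t|^2\le\varphi(0)$, and hence $|\nabla\varphi(t)|=2\varepsilon|t|\le2\sqrt{\varepsilon\varphi(0)}$. The vectors $v_e^\varepsilon=\exp(t_e/2)\,\Lambda(t)^{-1/2}a_e$ satisfy
\[
\sum_ev_e^\varepsilon(v_e^\varepsilon)^T=I,\qquad|v_e^\varepsilon|^2=\frac1k+\frac{\partial\varphi}{\partial t_e}(t).
\]
Every subfamily of them has the same rank as the corresponding incidence vectors, so they obey the stated dimension bounds. Take a convergent subsequence as $\varepsilon\to0$. Rank cannot increase in the limit, so the limit vectors have all the required properties. \qed

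\end{document}
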